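\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\LS}{\mathsf{LS}}
\newcommand{\Sc}{S_{\mathrm{core}}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\numberwithin{equation}{section}
\title{Logarithmic Sobolev constants of finite Markov chains\\ cannot be computed in polynomial time under ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Faust and Fawzi gave a hierarchy of semidefinite programs converging to the logarithmic Sobolev constant $\alpha$ of a finite Markov chain, and used it to certify that $\alpha$ is half the spectral gap $\lambda$ on some odd cycles. We prove conditional lower bounds for every method that performs either task. Under the exponential time hypothesis (ETH), distinguishing $\alpha=\lambda/2$ from $\alpha\le(1-1/n)\lambda/2$, for a reversible chain given by its $n\times n$ transition matrix, cannot be done in time $n^{o(\log\log n/\log\log\log n)}$. In particular $\alpha$ has no fully polynomial approximation scheme. Under the nondeterministic ETH, the identity $\alpha=\lambda/2$ does not always have a proof of polynomial size. Under Gap-ETH, the exponent of any polynomial-time $(1+\epsilon)$-approximation must tend to infinity as $\epsilon\to0$. The main ingredient is unconditional: a weighted graph whose log-Sobolev functional has $M$ distinguishable near-minimizers, all concentrated on the same $(\log M)^{O(1)}$ vertices.
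\end{abstract}

\section{Introduction}

Let $K$ be an irreducible Markov kernel on $n$ states, reversible with respect to a distribution $\pi$, and let $\pi_*=\min_x\pi_x$. Its Dirichlet form is
\[
\cE(f)=\frac12\sum_{x,y}\pi_xK_{xy}(f(x)-f(y))^2 .
\]

\paragraph{The logarithmic Sobolev constant} Write $\Ent_\pi[f^2]=\E_\pi[f^2\log f^2]-\E_\pi[f^2]\log\E_\pi[f^2]$. The \emph{log-Sobolev constant} of $K$ is the largest $\alpha$ such that
\[
\cE(f)\ge\alpha\Ent_\pi[f^2]\qquad\text{for all }f .
\]
It governs the hypercontractivity of the semigroup $e^{t(K-I)}$, and it determines the $L^2$ mixing time up to a factor $O(\log\log\pi_*^{-1})$ \cite{DSC}.

\paragraph{Poincar\'e inequality} The \emph{spectral gap} is the largest $\lambda$ such that $\cE(f)\ge\lambda\Var_\pi[f]$ for all $f$. One always has $\alpha\le\lambda/2$, and many exact determinations of $\alpha$ consist in proving equality. Being an eigenvalue, $\lambda$ can be computed to high precision in polynomial time.

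\paragraph{Computing $\alpha$} Saloff-Coste \cite[Section 2.2.2]{SC} asked whether $\alpha$ can be computed or estimated. Faust and Fawzi \cite{FF} constructed semidefinite programs of size $O(n^{2d})$ whose values increase to $\alpha$ as $d\to\infty$. In their experiments $d=3$ often gives several correct digits, and they obtained exact certificates of $\alpha=\lambda/2$ for the odd cycles of length $5$ to $21$. They leave open the rate of convergence, and ask for a method that scales to larger chains. One could hope that some relaxation of polynomial size always gives $\alpha$ to high accuracy, as happens for $\lambda$.

\subsection{Contributions}

We show that standard complexity hypotheses, recalled in Section \ref{sec:background}, exclude this. Let $\LS_\epsilon$ be the following problem. Given the full transition matrix of an irreducible reversible chain, with rational entries, distinguish between
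\[
\alpha=\lambda/2\qquad\text{and}\qquad\alpha\le(1-\epsilon)\lambda/2 .
\]
Approximating $\alpha$ with relative error $\epsilon/3$ solves $\LS_\epsilon$. Put $\varrho(t)=\log\log t/\log\log\log t$.

\begin{thm}\label{thm:main}
Fix $\gamma\in(0,1]$ and let $\epsilon_n=\exp(-(\log n)^\gamma)$.
\begin{enumerate}[(i)]
\item Under ETH, there is $c>0$ such that $\LS_{\epsilon_n}$ cannot be solved in time $O(n^{c\varrho(n)})$.
\item Under the nondeterministic ETH, there is $c>0$ such that no nondeterministic algorithm running in time $O(n^{c\varrho(n)})$ accepts all chains with $\alpha=\lambda/2$ and no chain with $\alpha\le(1-\epsilon_n)\lambda/2$.
\item Under Gap-ETH, there is $c>0$ such that for every sufficiently small fixed $\epsilon$, $\LS_\epsilon$ cannot be solved in time $O(n^{c\varrho(1/\epsilon)})$.
\end{enumerate}
All three statements hold for chains with $O(\log n)$-bit entries and $\pi_*\ge n^{-O(1)}$.
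\end{thm}

Under the respective hypotheses, part (i) excludes approximating $\alpha$ with relative error $\epsilon$ in time $\mathrm{poly}(n,1/\epsilon)$, and part (iii) excludes time $F(\epsilon)n^{O(1)}$ for every function $F$. Part (ii) concerns certificates. However the sum-of-squares proofs of \cite{FF} are refined, and however long one searches for them, some true inequalities $\cE(f)\ge\frac\lambda2\Ent_\pi[f^2]$ have no proof that can be checked in polynomial time. We do not prove NP-hardness, or that these exponents are optimal.

\subsection{Overview of approach}

We encode assignments of a constraint satisfaction problem as minimizers of a log-Sobolev functional. The difficulty is to have far more minimizers than states. A product of $N$ small chains with $M$ minimizers each has $M^N$ minimizers, but this gains nothing if each factor needs $M$ states.

Our factor has $\mathrm{poly}(M)$ states, but almost all of its mass lies on a \emph{core} of $(\log M)^{O(1)}$ states. The product can therefore be truncated to $(\log M)^{O(N)}$ states without losing any of its $M^N$ near-minimizers. The ratio $\log M/\log\log M$ becomes the exponent in Theorem \ref{thm:main}.

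To build the factor we start from a cycle of length $q\approx\log^2M$, tuned so that its minimizers are slightly nonconstant. On a continuous circle they could be rotated freely. On the cycle, discreteness creates a small energy barrier, and only the rotations by multiples of $2\pi/q$ are symmetries. We attach many states of tiny total mass, the \emph{leaves}, and choose their masses to cancel the first $M^2$ Fourier modes of the barrier. This requires the leaves to respond to high frequencies at least as strongly as the cycle does, so we connect them through paths that amplify the function. The result is a circle of near-minimizers, flat to within $e^{-M^2}$, on which we mark $M$ points.

\subsection{Related work}

We know of no earlier hardness result for the log-Sobolev constant of an explicitly given chain. Besides \cite{FF}, computable lower bounds on $\alpha$ appear in \cite{GHT}, and \cite{HP} characterizes $\alpha$ up to a constant factor. Frank and Ivanisvili \cite{FI} proved $\alpha=\lambda/2$ for all cycles of length at least four.

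The closest hardness result is that of Barak et al.\ \cite{BBHKSZ} for the $2\to4$ norm under ETH. It concerns general matrices, with entries of both signs, and does not apply to Markov semigroups. The results of \cite{BBM} on mixing times concern chains described by circuits. NP-hardness of the information bottleneck and privacy funnel was shown in \cite{BV}.

Several tools are borrowed. The barrier above is known in lattice models as the Peierls--Nabarro barrier, and discretizations designed to remove it appear in \cite{SW,FZK}. Those works modify the discrete equation, whereas we must keep the logarithmic nonlinearity, positive transition rates and global minimality. We use Lyapunov--Schmidt reduction, and a rigidity property of the circle that goes with its sharp log-Sobolev inequality \cite{Rothaus}. Grouping variables into large alphabets is standard in ETH lower bounds; see e.g.\ \cite{LMS}.

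\subsection{Organization}

Section \ref{sec:background} gives the hypotheses and notation. Section \ref{sec:gadget} constructs the factor, and Section \ref{sec:reduction} proves Theorem \ref{thm:main}. Two one-dimensional lemmas are proved in the appendix.

\section{Background}\label{sec:background}

\paragraph{Complexity hypotheses} ETH \cite{IPZ} states that for some $c_0>0$, 3-SAT on $v$ variables cannot be decided in time $O(2^{c_0v})$. The nondeterministic ETH (cf.\ \cite{CGIMPS}) states the same for nondeterministic algorithms recognizing unsatisfiability. Gap-ETH \cite{Dinur,MR} states the same for distinguishing satisfiable formulas with $O(v)$ clauses from those in which every assignment violates some fixed positive fraction of the clauses.

By a \emph{CSP} we mean a system of binary constraints on $v$ variables over an alphabet of size $8$, with each variable in at most $d_0$ constraints. By sparsification \cite{IPZ}, degree reduction \cite{PY} and the clause--variable construction, each hypothesis implies the same statement for CSPs, for a suitable constant $d_0$. Under Gap-ETH, the unsatisfiable instances have at least $\gamma_0v$ violated constraints in every assignment, for a constant $\gamma_0\in(0,1)$.

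\paragraph{Standard facts} For a product of chains, each running at its own rates, $\alpha$ and $\lambda$ are the minima of their values on the factors. The symmetric two-point chain has $\alpha=\lambda/2$. See \cite{DSC} for both facts. We also use
\begin{equation}\label{eq:var}
\Ent_\pi[f^2]=\inf_{t>0}\E_\pi\bigl[f^2\log(f^2/t)-f^2+t\bigr].
\end{equation}
The integrand is nonnegative. Hence changing $\pi$ and the weights $\pi_xK_{xy}$ by factors $1\pm\epsilon$ changes $\alpha$ by a factor $1\pm3\epsilon$, for small $\epsilon$ \cite{HS}. The same is true of $\lambda$.

\paragraph{Networks} A \emph{network} is a finite set $X$ with masses $m_x>0$ and symmetric conductances $c_{xy}\ge0$. The \emph{rate} from $x$ to $y$ is $c_{xy}/m_x$. Set
\[
\cE(f)=\sum_{\{x,y\}}c_{xy}(f(x)-f(y))^2,\qquad \Delta f(x)=\sum_y\frac{c_{xy}}{m_x}(f(x)-f(y)),\qquad\|f\|^2=\sum_xm_xf(x)^2 .
\]
For a probability distribution $p$ on $X$ and a function $f>0$, define
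\[
J(p)=\cE\bigl(\sqrt{p/m}\bigr)-\frac12\sum_xp_x\log\frac{p_x}{m_x},\qquad
S(f)=\cE(f)-\sum_xm_xG(f(x)),
\]
where $G(u)=u^2\log u-u^2/2$. The critical points of $S$ solve $\Delta f=f\log f$. If $\langle\nabla S(f),f\rangle=0$ and $p=mf^2/\|f\|^2$, direct substitution gives
\begin{equation}\label{eq:SJ}
S(f)=\tfrac12\|f\|^2=\tfrac12e^{2J(p)} .
\end{equation}

\section{A network with many near-minimizers}\label{sec:gadget}

Throughout, $M$ is a large integer and
\[
q=\lceil\log M\rceil^2,\qquad\Theta=\exp(M^{3/2}),\qquad\eta=\exp(-(\log M)^{3/2}).
\]

\begin{thm}\label{thm:gadget}
There is a constant $C$ such that for all large $M$ there are a network $X$, partitioned into a core and leaves, a number $J_0\in[-1,1]$ and a map $T:X\to\R^M$ with the following properties.
\begin{enumerate}[(a)]
\item $|X|\le M^3$, $m(X)\le2$, $\|T(x)\|_1\le\Theta$, and the total rate out of each state is at most $M^9$. The core has between $q$ and $q^2$ states, with masses in $[q^{-C},1]$. Each leaf has mass at least $2^{-q}$, and the leaves have total mass at most $2^{-q/2}$.
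\item $J(p)\ge J_0$ for every $p$. If $J(p)\le J_0+\Theta^{-3}$, then $\E_pT$ is within $\ell^1$ distance $\eta$ of a probability vector.
\item For each $a\in\{1,\dots,M\}$ there is $p_a$ with $J(p_a)\le J_0+e^{-M^2}$, $\|\E_{p_a}T-e_a\|_1\le\eta$ and $\frac12\le p_a/m\le2$. Here $e_a$ is the $a$th standard basis vector.
\end{enumerate}
Such an object, with masses, conductances, $J_0$ and $T$ in $2^{-M^3}\Z$, can be found in time $\exp(M^{O(1)})$.
\end{thm}

The proof uses the parameters
\[
D=M^2,\qquad r=D^{-3},\qquad\Lambda=D^4,\qquad\nu=2^{-q},\qquad\mu=\nu^{2/3}.
\]
The notation $O^*(\cdot)$ hides factors $M^{O(1)}$. A quantity is \emph{negligible} if it is $O(\nu^c)$ for some absolute $c>0$. A negligible quantity remains so when multiplied by $M^{O(1)}$, and it is $o(\eta)$.

\subsection{The construction}

\paragraph{The cycle} Let $Z=\frac{2\pi}q\Z/2\pi\Z$, with masses $1/q$. Write $\langle\cdot\rangle$ for the average over $x\in Z$, and $\hat f(l)=\langle f(x)e^{-ilx}\rangle$. Let $\Delta_0$ be the nearest-neighbour Laplacian with eigenvalues $\lambda_l=\sin^2(\pi l/q)/\sin^2(\pi/q)$. We give $Z$ the Laplacian $\sigma\Delta_0$, where $\sigma\in[0.9,1.1]$ is chosen later.

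Let $\Pi$ be the projection that deletes the Fourier modes $\pm1$. The sum of $(\sigma\lambda_l-1)^{-2}$ over $l\not\equiv\pm1$ is bounded uniformly in $\sigma$ and large $q$. By Cauchy--Schwarz and Parseval, $(\sigma\Delta_0-1)^{-1}\Pi$ has $\ell^\infty\to\ell^\infty$ norm at most an absolute constant $C_0\ge1$. Fix the absolute constants
\[
R=1/(20C_0),\qquad g=\lceil10/R\rceil .
\]

\paragraph{The tails} Let $j_0=\lceil\log q\rceil$ and $j_1=g^{30}j_0$. To each $x\in Z$ attach a path of states $(x,j)$, $j_0<j\le j_1$, of masses $4^{-j}/q$. Identify $(x,j_0)$ with $x$. The conductance between $(x,j-1)$ and $(x,j)$ is $40j\,4^{-j}/q$. Thus $(x,j)$ moves down at rate $40j$ and, if $j<j_1$, up at rate $10(j+1)$. The rate from $x$ into its tail is $\kappa=40(j_0+1)4^{-j_0-1}=o(1)$.

The cycle and the tails form the core. We write $\Sc$ for the functional $S$ of the core alone.

\paragraph{The leaves} The leaves are the points $y\in\frac{2\pi}{3D}\Z/2\pi\Z$, with masses $\mu\rho(y)/(3D)$. Here
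\[
\rho(y)=1+\sum_{k\in\mathcal K}\rho_ke^{-iky},\qquad\mathcal K=\{k\in q\Z:0<|k|\le D\},
\]
is a real function with values in $[\frac12,\frac32]$, chosen later. The rate from $y$ to $(x,j_1)$ is $\Lambda(1+\cos(x-y))/q$. A leaf therefore sees a function $f$ only through
\[
u_y=\bigl\langle(1+\cos(x-y))f(x,j_1)\bigr\rangle=A+B_+e^{iy}+B_-e^{-iy},
\]
where $A=\langle f(x,j_1)\rangle$ and $B_\pm=\frac12\langle f(x,j_1)e^{\mp ix}\rangle$. The bounds on sizes, masses and rates in (a) are immediate.

Let $X'=X\setminus Z$, and let $\cE'$ be the part of $\cE$ coming from edges outside the cycle. Then
\begin{equation}\label{eq:hardy}
\cE'(f)\ge\sum_{z\in X'}m_z\log(1/m_z)f(z)^2-\kappa\langle f^2\rangle .
\end{equation}
To see this, apply $(s-t)^2\ge s^2/2-t^2$ to each edge, with $s$ the value at the end further from $Z$. A tail state $(x,j)$ receives a coefficient at least $10(j-1)$ times its mass, and a leaf receives $\Lambda/2$ times its mass. Both factors exceed $\log(1/m_z)$. The same bound holds for the core alone. Note that $\log(1/m_z)\ge j_0$ on $X'$.

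\subsection{The core}

The tails raise a function approximately to the power $g$.

\begin{lemma}\label{lem:tail}
There are holomorphic functions $a_j(u)$ on $|u-1|<1/3$, for $j_0\le j\le j_1$, real for real $u$, with $a_{j_0}(u)=u$ and $a_j(1)=1$, such that $f(x,j)=a_j(u)$ solves $\Delta f=f\log f$ on a tail of the core. The logarithms $\log a_j$ have holomorphic branches bounded by $g^4$, and $\log a_{j_1}(u)=g\log u+o(1)$ uniformly.
\end{lemma}

The proof is in Appendix \ref{app}. These branches are used whenever $\Sc$ is evaluated at complex functions. Let $W$ be the space of functions $w$ on the core with $\hat w(\pm1)=0$.

\begin{lemma}\label{lem:core}
There is a uniformly bounded holomorphic family of functions $f_\zeta$ on the core, for $\zeta=(\zeta_+,\zeta_-)$ with $|\zeta_\pm|\le R$, real when $\zeta_-=\overline{\zeta_+}$ and with $f_0=1$, such that:
\begin{enumerate}[(i)]
\item $\hat f_\zeta(\pm1)=\zeta_\pm$. At $f_\zeta$, the gradient of $\Sc$ vanishes on $W$, and the Hessian restricted to $W$ has an inverse of norm $O^*(1)$.
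\item For $|\zeta_\pm|\le R/2$ and $t=\zeta_+\zeta_-$, we have at $f_\zeta$
\[
\Sc=h(t)+O^*(\nu),\qquad A=\bar A(t)+O^*(\nu),\qquad B_\pm=\zeta_\pm\bar B(t)+O^*(\nu).
\]
The functions $h,\bar A,\bar B$ are holomorphic, uniformly bounded and real on the real axis, with $h(0)=\frac12+o(1)$, $\bar A(0)=1$ and $\bar B(0)=g/2+o(1)$. Likewise $\langle f_\zeta(x,j_1)^2\rangle$ is a function of $t$ up to $O^*(\nu)$.
\item One can choose $\sigma=1+o(1)$ so that $h'(r^2)=0$, and $h''\ge2$ on a fixed interval $[0,t_0]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given values $u(x)$ on $Z$, fill in the tails by Lemma \ref{lem:tail}. The remaining equation is
\[
\sigma\Delta_0u=\cN(u),\qquad\cN(u):=u\log u+\kappa\bigl(a_{j_0+1}(u)-u\bigr).
\]
Write $u=1+\chi+w$, with $\chi=\zeta_+e^{ix}+\zeta_-e^{-ix}$ and $\Pi w=w$. Projecting by $\Pi$ gives
\begin{equation}\label{eq:fixed}
w=(\sigma\Delta_0-1)^{-1}\Pi\bigl[\cN(1+\chi+w)-\chi-w\bigr].
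\end{equation}
We have $\cN(1)=0$, and $|\cN'(u)-1|\le5R$ for $|u-1|\le3R$. Thus the right side maps the ball $\|w\|_\infty\le R$ into itself, with Lipschitz constant at most $1/4$. Its fixed point defines $f_\zeta$.

The tail block of the Hessian is $2m(\Delta-1-\log a_j)$, with zero boundary values on $Z$. By \eqref{eq:hardy} this $\Delta$ is at least $j_0$, while $\log a_j$ is bounded, so the block is invertible. Its Schur complement is $\frac2q\Pi(\sigma\Delta_0-\cN'(u))\Pi$, which is invertible by the Lipschitz bound. All inverses have norm $O^*(1)$. This proves (i).

Rotation by $2\pi/q$ multiplies $\zeta_\pm$ by $e^{\pm2\pi i/q}$. Therefore the power series of $\Sc(f_\zeta)$, $A$ and $\langle f_\zeta(x,j_1)^2\rangle$ contain only monomials $\zeta_+^k\zeta_-^l$ with $k\equiv l\pmod q$. Those with $k\ne l$ have degree at least $q$. The three functions are uniformly bounded; for $\Sc$, note that $\Delta_0w$ is bounded by \eqref{eq:fixed}. By Cauchy's estimates, these monomials contribute $O(q2^{-q})$ when $|\zeta_\pm|\le R/2$. For $B_\pm$ the same argument applies with $k-l\equiv\pm1$, and reflection shows that both signs give the same real series $\bar B$. Finally $w=O(|\zeta|^2)$, so $\bar B(0)=a_{j_1}'(1)/2=g/2+o(1)$. This proves (ii).

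For (iii), the tails change the Taylor coefficients of $h$ by $o(1)$, and
\[
G(1+t)=-\tfrac12+t^2+\tfrac13t^3-\tfrac1{12}t^4+O(t^5).
\]
Take $\chi=2s\cos x$. To second order in $s$, $w$ has the form $w_0+w_2\cos2x$. The terms of order $s^4$ in the functional of the cycle are
\[
-w_0^2+\tfrac12(\sigma\lambda_2-1)w_2^2-2s^2w_0-s^2w_2+\tfrac12s^4 .
\]
Taking the critical value in $w_0,w_2$ and using $\lambda_2\to4$, we get
\[
h(t)=h(0)+\bigl(2(\sigma-1)+o(1)\bigr)t+\Bigl(\frac32-\frac1{8\sigma-2}+o(1)\Bigr)t^2+O(t^3),
\]
uniformly in $\sigma$. This gives the bound on $h''$, and the intermediate value theorem gives $\sigma$.
\end{proof}

Fix this $\sigma$, and set $A_*=\bar A(r^2)$ and $b=\bar B(r^2)$. Define $\tau$ by $e^\tau=R/(4r)$. The tails were introduced in order to have
\begin{equation}\label{eq:gain}
br\ge e^{-\tau},
\end{equation}
which holds because $b=g/2+o(1)$ and $g\ge10/R$.

\subsection{The leaves}

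At a leaf, the equation $\Delta f=f\log f$ reads $\Lambda(f(y)-u_y)=f(y)\log f(y)$. For $u$ in the disc $\mathbb D=\{|u-1|\le1-1/D\}$, the map $\varphi\mapsto u+\Lambda^{-1}\varphi\log\varphi$ is a contraction of $\{|\varphi-u|\le1/(2D)\}$. Its fixed point $\varphi(u)$ is holomorphic, and
\[
\varphi(u)=u+\Lambda^{-1}u\log u+O(\Lambda^{-2}\log D).
\]
Consequently, uniformly on $\mathbb D$,
\begin{align*}
F(u)&:=G(\varphi(u))-\Lambda(\varphi(u)-u)^2=G(u)+O(1/\Lambda),\\
\Psi(u)&:=\tfrac12\Lambda(\varphi(u)^2-u^2)=u^2\log u+O(\Lambda^{-1}\log D).
\end{align*}
For $0\le k\le D$ and complex $A,t$ with $|A-1|,|t|\le1/(4D)$, define
\[
F_k(A,t)=\frac1{2\pi i}\oint_{|z|=1-2/D}F(A+z+t/z)\,\frac{dz}{z^{k+1}},
\]
and define $\Psi_k$ in the same way. These functions are holomorphic and $O(1)$, since $(1-2/D)^{-D}=O(1)$.

For $k\ge3$, the $k$th Taylor coefficient of $u^2\log u$ at $1$ has modulus $2/(k(k-1)(k-2))\ge2D^{-3}$. Replacing $u^2\log u$ by $F$ or $\Psi$ changes it by $O(D^{-4}\log D)$. Moving $(A,t)$ from $(1,0)$ to $(A_*,b^2r^2)$ changes $F_k$ and $\Psi_k$ by $O(Dr^2)$, by Cauchy's estimates. Hence
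\begin{equation}\label{eq:coeff}
F_k^*:=F_k(A_*,b^2r^2)\quad\text{and}\quad\Psi_k^*:=\Psi_k(A_*,b^2r^2)\quad\text{have modulus at least }D^{-3}\qquad(3\le k\le D).
\end{equation}

Suppose that $|A-1|\le1/(4D)$ and $|B_\pm|\le gr$. For $|k|\le D$, with $\pm$ the sign of $k$,
\begin{equation}\label{eq:fourier}
\frac1{3D}\sum_yF(u_y)e^{-iky}=B_\pm^{|k|}F_{|k|}(A,B_+B_-)+O(e^{-4D}),
\end{equation}
and the same holds for $\Psi$. Indeed, if the sum is replaced by the average over the continuous circle, the identity is exact: substitute $z=B_\pm e^{\pm iy}$ and deform the contour. The difference between sum and average consists of Fourier coefficients of order at least $2D$. The coefficient of order $l$ is $O((4gr)^{|l|})$, because $F(u_y)$ is holomorphic and bounded for $|\operatorname{Im}y|\le\log(1/(4gr))$.

Now extend a core function $f$ satisfying these bounds by $f(y)=\varphi(u_y)$. The leaf $y$ contributes to $S$ the amount
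\[
m_y\Bigl[\Lambda\bigl(\bigl\langle(1+\cos(x-y))f(x,j_1)^2\bigr\rangle-u_y^2\bigr)-F(u_y)\Bigr].
\]
The coefficient of $\Lambda$ is a trigonometric polynomial of degree two in $y$, so its weighted sum does not depend on the $\rho_k$. By \eqref{eq:fourier}, $S(f)=\widetilde S(f)+O(e^{-3D})$, where
\begin{equation}\label{eq:eff}
\begin{aligned}
\widetilde S(f)&=\Sc(f)+\mu Y(f)-\mu\sum_{k\in\mathcal K}\rho_kB_\pm^{|k|}F_{|k|}(A,B_+B_-),\\
Y(f)&=\Lambda\bigl(\langle f(x,j_1)^2\rangle-A^2-2B_+B_-\bigr)-F_0(A,B_+B_-).
\end{aligned}
\end{equation}
The formula for $\widetilde S$ makes sense whenever $A-1$ and the \emph{product} $B_+B_-$ are small. We will use it at complex functions for which $B_+$ or $B_-$ is not small.

\subsection{Cancelling the barrier}

We need a quantitative implicit function theorem.

\begin{lemma}\label{lem:ift}
Let $\Phi$ be holomorphic on a ball of radius $M^{-O(1)}$ around $0$, in dimension $O^*(1)$. Suppose that $\sup|\Phi|$ and $\|\nabla^2\Phi(0)^{-1}\|$ are $O^*(1)$, and that $\|\nabla\Phi(0)\|\le t$ with $t$ negligible. Then $\Phi$ has exactly one critical point in some ball of radius $M^{-O(1)}$ around $0$. It has norm $O^*(t)$, and the critical value is $\Phi(0)+O^*(t^2)$. Both inherit holomorphic or continuous dependence on parameters. Adding to $\Phi$ a holomorphic function bounded by a negligible $t'$ changes the critical value by at most $t'$.
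\end{lemma}

\begin{proof}
By Cauchy's estimates, $z\mapsto z-\nabla^2\Phi(0)^{-1}\nabla\Phi(z)$ is a contraction of a smaller ball of radius $M^{-O(1)}$. The bounds follow from Taylor's formula. For the last claim, the derivative in $s$ of the critical value of $\Phi+s\Phi_1$ is the value of $\Phi_1$ at the critical point.
\end{proof}

Write $\zeta(\theta)=(re^{i\theta},re^{-i\theta})$. For real $\theta$, let $V_\theta$ be the linear space of real functions on $X$ with $e^{-i\theta}\hat f(1)\in\R$. Call $f>0$ \emph{$\theta$-close} if $f-f_{\zeta(\theta)}$ is negligible on the core and $f(y)=\varphi(u_y)$ on the leaves.

\begin{lemma}\label{lem:flat}
One can choose $\rho$ so that for every real $\theta$, the restriction of $S$ to $V_\theta$ has a unique $\theta$-close critical point $f^\theta$, and $S(f^\theta)$ is independent of $\theta$ up to $O(e^{-3D})$.
\end{lemma}

\begin{proof}
Let $\theta$ range over the strip $|\operatorname{Im}\theta|\le\tau$. Use coordinates $z=(s,w)\in\mathbb C\times W$ to write
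\[
f=f_\zeta+w,\qquad\zeta_\pm=(r+s)e^{\pm i\theta},\qquad\|z\|\le M^{-C_1},
\]
with $C_1$ a large constant. Then $|\zeta_\pm|\le R/2$. Since $e^\tau=O^*(1)$, Lemma \ref{lem:core} gives
\begin{equation}\label{eq:AB}
A=A_*+O^*(\|z\|+\nu),\qquad B_\pm e^{\mp i\theta}=br+O^*(\|z\|+\nu).
\end{equation}
In particular $\widetilde S$ is defined on this whole domain.

Take as unknowns $\beta_k=-\mu\rho_k(br)^{|k|}F^*_{|k|}$, ranging over the compact convex set
\[
\mathcal B=\bigl\{(\beta_k)_{k\in\mathcal K}:\ \beta_{-k}=\overline{\beta_k},\ |\beta_k|\le\nu^{3/4}e^{-\tau|k|}\bigr\}.
\]
For $\beta\in\mathcal B$, the bounds \eqref{eq:gain} and \eqref{eq:coeff} give $|\rho_k|\le D^3\nu^{1/12}$. Thus $\rho$ is real with values in $[\frac12,\frac32]$, as required. Formula \eqref{eq:eff} becomes
\[
\widetilde S=\Sc+\mu Y+\sum_{k\in\mathcal K}\beta_ke^{ik\theta}\,\Xi_k(z,\theta),\qquad
\Xi_k=\Bigl(\frac{B_\pm e^{\mp i\theta}}{br}\Bigr)^{|k|}\frac{F_{|k|}(A,B_+B_-)}{F^*_{|k|}} .
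\]
By \eqref{eq:coeff} and \eqref{eq:AB}, if $C_1$ is large enough then $\Xi_k=O^*(1)$ and $\Xi_k(0,\theta)=1+O^*(\nu)$. Therefore $\widetilde S-\Sc=O^*(\mu)$.

At $z=0$, Lemma \ref{lem:core} shows that $\Sc$ and $Y$ are independent of $\theta$ up to $O^*(\nu)$. Also $\partial_s\Sc=2rh'(r^2)+O^*(\nu)=O^*(\nu)$. Since $\partial_w\Sc$ vanishes at $w=0$ for every $s$, the Hessian of $\Sc$ is block diagonal. Its $w$ block has inverse $O^*(1)$, and its $s$ entry is $4r^2h''(r^2)+O^*(\nu)$. So Lemma \ref{lem:ift} applies to $\widetilde S$ with $t=O^*(\mu)$. As $\mu^2\le\nu$, the critical value satisfies
\[
\bar S_\beta(\theta)=\mathrm{const}+\sum_{k\in\mathcal K}\beta_ke^{ik\theta}+O^*(\nu)\qquad(|\operatorname{Im}\theta|\le\tau).
\]
The function $\bar S_\beta$ is holomorphic and $O(1)$. By uniqueness of the critical point, it is $2\pi/q$-periodic and real for real $\theta$. Let $\bar S_\beta[k]$ be its $k$th Fourier coefficient. Shifting the contour to the edge of the strip gives
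\[
\bar S_\beta[k]=\beta_k+O^*(\nu)e^{-\tau|k|}\qquad(k\in\mathcal K).
\]
Hence the continuous map $\beta\mapsto(\beta_k-\bar S_\beta[k])_{k\in\mathcal K}$ sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, which we use to define $\rho$.

Now $\bar S_\beta$ has no Fourier modes with $0<|k|\le D$. On the real axis it is therefore constant up to $O(e^{-\tau D})=O(e^{-3D})$.

For real $\theta$, \eqref{eq:AB} gives $|B_\pm|\le gr$, so $S$ differs from $\widetilde S$ by a holomorphic function of $z$ of size $O(e^{-3D})$. Apply Lemma \ref{lem:ift} to $S$. The critical point has norm $O^*(\mu)$, and it is real by uniqueness. Real values of $z$ parametrize a neighbourhood of $f_{\zeta(\theta)}$ in the core part of $V_\theta$, and $S$ is stationary in the leaf variables. So the critical points in $z$ of negligible norm are exactly the $\theta$-close critical points on $V_\theta$.
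\end{proof}

Let $p^\theta=m(f^\theta)^2/\|f^\theta\|^2$. Since $V_\theta$ is a linear space, \eqref{eq:SJ} applies to $f^\theta$. Thus $J(p^\theta)$ is constant up to $O(e^{-3D})$, and $\frac12e^{2J(p^\theta)}-h(r^2)$ is negligible. Also $p^\theta/m=1+o(1)$.

\subsection{Global minimizers}

We now show that there are no better competitors, even after adding a potential on the leaves. We use the following fact, proved in Appendix \ref{app}.

\begin{lemma}\label{lem:rigid}
The only nonnegative $2\pi$-periodic $C^2$ solutions of $-f''=f\log f$ are $0$ and $1$.
\end{lemma}

\begin{lemma}\label{lem:global}
Let $U$ be supported on the leaves, with $\|U\|_\infty\le1$. Let $p$ minimize $J(p)+\E_pU$, with value $J_*$, and put $f=e^{J_*}\sqrt{p/m}$. Then for some real $\theta$ we have $f\in V_\theta$, the difference $f-f_{\zeta(\theta)}$ is negligible on the core, and $|f(y)-\varphi(u_y)|\le\|U\|_\infty$ on the leaves. Moreover $\|f\|^2-2h(r^2)$ is negligible.
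\end{lemma}

\begin{proof}
The network is connected, so $p>0$: otherwise, raising a zero value of $\sqrt{p/m}$ next to a positive one would lower the objective to first order. The Lagrange condition is
\begin{equation}\label{eq:EL}
\Delta f+Uf=f\log f,\qquad\text{and hence}\qquad S(f)+\sum_ym_yU(y)f(y)^2=\tfrac12\|f\|^2=\tfrac12e^{2J_*}.
\end{equation}

\emph{Step 1: the cycle.} Let $f_1=\sqrt{p/m}$, and let $\cE_Z$ be the Dirichlet form of the cycle. We have $f_1\le m^{-1/2}$ everywhere, and $f_1\le1+O(\cE_Z(f_1)^{1/2})$ on $Z$ by Cauchy--Schwarz. With \eqref{eq:hardy} this gives
\[
J_*\ge\cE_Z(f_1)-\log\bigl(1+O(\cE_Z(f_1)^{1/2})\bigr)+\tfrac12j_0\,p(X')-2 .
\]
Testing with $p^\theta$ gives $J_*\le1$. Hence $J_*=O(1)$, $\cE_Z(f)=O(1)$ and $p(X')=o(1)$.

On $Z$, equation \eqref{eq:EL} reads $\sigma\Delta_0f=f\log f+\kappa(f(x,j_0+1)-f(x))$. The mean square of the last term is $O(\kappa^24^{j_0})=o(1)$. Take any sequence $M\to\infty$, with any choices of $U$ and $p$. The piecewise linear interpolants of $f|_Z$ are bounded in $H^1$, so a subsequence converges uniformly. The limit is a nonzero, nonnegative weak solution of $-f''=f\log f$, and is therefore $C^2$. By Lemma \ref{lem:rigid} it equals $1$. Thus $f=1+o(1)$ on $Z$, uniformly in $U$ and $p$.

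\emph{Step 2: the tails and leaves.} Let $\tilde f$ equal $f$ on $Z$, $a_j(f(x))$ at $(x,j)$, and $1$ on the leaves. On $X'$, the residual $\Delta\tilde f+U\tilde f-\tilde f\log\tilde f$ is $O^*(1)$ at the leaves, $O^*(\mu)$ at the states $(x,j_1)$, and zero elsewhere. Its $L^2(m)$ norm is thus $O^*(\sqrt\mu)$.

Subtract this equation from \eqref{eq:EL} and pair with $f-\tilde f$, which vanishes on $Z$. Between $f$ and $\tilde f$, the difference quotient of $t\log t$ is at most $\frac12\log(1/m)+O(1)$. By \eqref{eq:hardy} we obtain $\|f-\tilde f\|=O^*(\sqrt\mu)$. Core masses are at least $q^{-O(1)}$, so $f-\tilde f$ is negligible pointwise on the core. In particular $u_y=1+o(1)$.

On $(0,O(m_y^{-1/2})]$, the function $\Lambda t-t\log t$ has derivative at least $\Lambda/2$. Comparing the equations for $f(y)$ and $\varphi(u_y)$ gives $|f(y)-\varphi(u_y)|\le2\|U\|_\infty f(y)/\Lambda$. This implies $f(y)=O(1)$, and then the claimed bound on the leaves.

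\emph{Step 3: the amplitude.} Put $\zeta_\pm=\hat f(\pm1)=o(1)$. By Step 2, $f|_Z$ satisfies the fixed point equation \eqref{eq:fixed} up to a negligible error. So $f-f_\zeta$ is negligible on the core. The leaves contribute $O^*(\mu)$ to $S$, so $\frac12e^{2J_*}-h(|\zeta_+|^2)$ is negligible by \eqref{eq:EL}.

Comparison with $p^\theta$ now shows that $h(|\zeta_+|^2)$ exceeds $h(r^2)$ by at most a negligible amount. By Lemma \ref{lem:core}(iii), $|\zeta_+|^2-r^2$ is negligible. Take $\theta=\arg\zeta_+$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gadget}}

Let $J_0=\min J$. For $U=0$, the function $f$ of Lemma \ref{lem:global} is a $\theta$-close critical point of $S$, so it equals $f^\theta$. Consequently $J_0=o(1)$ and
\begin{equation}\label{eq:flat}
J(p^\theta)\le J_0+O(e^{-3D})\qquad\text{for every real }\theta .
\end{equation}

\paragraph{Reading the angle} Put $t_0=1$ on $X$. For $0<|l|<M$, let $k=ql$, and define $t_l$ to be zero on the core and
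\[
t_l(y)=\frac{e^{-iky}}{\omega_l\,\rho(y)},\qquad\omega_l=\frac{\mu(br)^{|k|}\Psi^*_{|k|}}{\Lambda h(r^2)},
\]
on the leaves. By \eqref{eq:coeff}, $1/|\omega_l|\le\exp(O(qM\log M))\le\sqrt\Theta$.

Let $p$ be either $p^\theta$ or a minimizer from Lemma \ref{lem:global} with $\|U\|_\infty\le1/\Theta$, and let $f,\theta$ be the associated function and angle. Then $f(y)^2=u_y^2+2\Psi(u_y)/\Lambda+O(1/\Theta)$, and $u_y^2$ has no Fourier mode $k$. From \eqref{eq:fourier} and \eqref{eq:AB} we get
\[
\E_pt_l=\frac{\mu}{\omega_l\|f\|^2}\cdot\frac1{3D}\sum_yf(y)^2e^{-iky}=e^{iql\theta}+\text{negligible}.
\]
Define the real functions
\[
T_a=\frac1M\sum_{|l|<M}\Bigl(1-\frac{|l|}M\Bigr)e^{-2\pi ila/M}\,t_l\qquad(a=1,\dots,M).
\]
They satisfy $\sum_aT_a=1$ and $\|T\|_1\le\Theta/2$, and $T_a-1/M$ is supported on the leaves. For $p$ as above, the formula for the Fej\'er kernel gives
\begin{equation}\label{eq:fejer}
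\E_pT_a=\Bigl(\frac{\sin(Ms/2)}{M\sin(s/2)}\Bigr)^2+\text{negligible},\qquad s=q\theta-\frac{2\pi a}M .
\end{equation}
Property (c) follows from \eqref{eq:flat} and \eqref{eq:fejer}, with $p_a=p^{2\pi a/(qM)}$.

For (b), take $U=\Theta^{-2}(T_a-1/M)$ and let $p_*$ minimize $J(p)+\E_pU$. For any $p$,
\[
\E_pT_a\ge\E_{p_*}T_a-\Theta^2(J(p)-J_0).
\]
By \eqref{eq:fejer}, the negative part of $\E_{p_*}T_a$ is negligible. So if $J(p)\le J_0+2\Theta^{-3}$, every coordinate of $\E_pT$ has negligible negative part. The coordinates sum to $1$, so $\E_pT$ is at negligible distance from a probability vector.

\paragraph{Finding a rational example} Lower $J_0$ by $e^{-M^2}/2$. All real inequalities in (a)--(c) then hold with slack at least $e^{-2M^2}$, including the threshold in (b). In the range allowed by (a), $J(p)$ and $\E_pT$ are H\"older continuous in $p,m,c,T$, with exponent $1/3$ and constant at most $e^{M^2}$. Rounding the data to multiples of $2^{-M^3}$ therefore preserves the inequalities and half the slack. The properties can then be certified by evaluation on a grid of mesh $2^{-M^4}$ in the simplex. There are $\exp(M^{O(1)})$ candidates and grid points, so exhaustive search finds a certified example in the stated time. \qed

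\section{From constraint satisfaction to Markov chains}\label{sec:reduction}

The following reduction is unconditional. Its implied constants depend only on $d_0$.

\begin{prop}\label{prop:reduction}
Let $M=8^\ell$ be sufficiently large. Given a CSP with $v\ge M^4$ variables and an integer $k$ with $16\eta d_0v\le k\le d_0v$, one can construct in time $\exp(M^{O(1)})+n^{O(1)}$ an irreducible reversible kernel on $n$ states, where
\[
\log n\asymp v\,\frac{\log\log M}{\log M},
\]
with $O(\log n)$-bit entries and $\pi_*\ge n^{-O(1)}$, such that:
\begin{itemize}
\item if every assignment violates at least $k$ constraints, then $\alpha=\lambda/2$;
\item if the CSP is satisfiable, then $\alpha\le(1-\Theta^{-7}k/v)\lambda/2$.
\end{itemize}
\end{prop}

\subsection{The product network}

Colour the constraint graph greedily, and cut each colour class into blocks of at most $\ell$ variables. This gives $N$ blocks, with $v/\ell\le N\le v/\ell+d_0+1$, and no constraint lies inside a block. A label in $\{1,\dots,M\}$ specifies an assignment to a block. A constraint $e$ between blocks $i$ and $j$ gives a matrix $C_e\in\{0,1\}^{M\times M}$ that records which pairs of labels violate it. There are at most $d_0v$ constraints, and they split into at most $2d_0\ell$ matchings on the blocks.

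Take $X$ from Theorem \ref{thm:gadget}. Give $X^N$ the masses $m(x)=\prod_im_{x_i}$, and let each coordinate move at the rates of $X$. Let $J_N$ be the corresponding functional. For a distribution $P$ on $X^N$, define
\[
V_e(x)=T(x_i)^\top C_eT(x_j),\qquad
Q(x)=-NJ_0+\Theta^{-6}\Bigl(\sum_eV_e(x)-\frac k2\Bigr),\qquad
\cG(P)=J_N(P)+\E_PQ .
\]
Note that $|Q|\le2N$. Put $\Gamma=k\Theta^{-6}/4$.

\begin{lemma}\label{lem:sound}
If every assignment violates at least $k$ constraints, then $\cG(P)\ge\Gamma$ for every $P$.
\end{lemma}

\begin{proof}
For a set $I$ of coordinates, let $x_{-I}$ denote the other coordinates, and put
\[
\delta_I(x)=J_{|I|}\bigl(P(\cdot\mid x_{-I})\bigr)-|I|J_0 .
\]
We have $J_N(P)=\cE(\sqrt{P/m})+\frac12\E_P\log m+\frac12H(P)$, where $H$ is Shannon entropy. Over any partition of the coordinates, the first two terms split exactly into the averages of their conditional versions. The entropy is at least the sum of the conditional entropies $H(x_I\mid x_{-I})$. Thus
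\begin{equation}\label{eq:chain}
J_N(P)-NJ_0\ge\sum_I\E\delta_I .
\end{equation}
Since $\delta_i\ge0$ by (b), the same argument gives $\delta_I\ge0$ for all $I$. For a pair it gives an identity:
\begin{equation}\label{eq:pair}
\delta_{ij}=\E[\delta_i+\delta_j\mid x_{-ij}]+\tfrac12\mathcal I,
\end{equation}
where $\mathcal I$ is the mutual information of $x_i$ and $x_j$ under $P(\cdot\mid x_{-ij})$.

Let $t_i(x)=\E[T(x_i)\mid x_{-i}]$, and let $\tilde t_i(x)$ be a probability vector nearest to it in $\ell^1$. Fix a constraint $e$ between $i$ and $j$, and condition on $x_{-ij}$. By \eqref{eq:pair} and Pinsker's inequality, the law of $(x_i,x_j)$ is within $\ell^1$ distance $\iota\le2\sqrt{\delta_{ij}}$ of the product of its marginals.

Let $\bar t_i,\bar t_j$ be the conditional means of $T(x_i),T(x_j)$. Under this conditioning, $|\E V_e-\bar t_i^\top C_e\bar t_j|\le\Theta^2\iota$ and $\E\|t_i-\bar t_i\|_1\le\Theta\iota$, and likewise for $j$. Therefore
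\[
|\E V_e-\E\,t_i^\top C_et_j|\le3\Theta^2\iota\le\eta+9\Theta^4\delta_{ij}/\eta .
\]
Next, at every $x$,
\[
t_i^\top C_et_j\ge\tilde t_i^\top C_e\tilde t_j-3\eta-2\Theta^5(\delta_i+\delta_j).
\]
This follows from (b) if $\delta_i,\delta_j\le\Theta^{-3}$, and from $\|t_i\|_1,\|t_j\|_1\le\Theta$ otherwise. Removing the conditioning and using \eqref{eq:pair}, we obtain
\[
\E V_e\ge\E\,\tilde t_i^\top C_e\tilde t_j-4\eta-3\Theta^5\,\E\delta_{ij}.
\]
For each $x$, the sum $\sum_e\tilde t_i^\top C_e\tilde t_j$ is the expected number of violations when labels are drawn independently from the vectors $\tilde t_i(x)$. It is thus at least $k$. Summing over $e$, and applying \eqref{eq:chain} to each matching, gives
\[
\sum_e\E V_e\ge k-4\eta d_0v-\Theta^6\bigl(J_N(P)-NJ_0\bigr).
\]
The claim follows since $4\eta d_0v\le k/4$.
\end{proof}

\subsection{Discarding most states}

Let $\Omega$ be the set of $x\in X^N$ in which at most $N/q$ coordinates are leaves. By (a),
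\[
q^N\le|\Omega|\le2^Nq^{2N}M^{3N/q}=q^{O(N)},\qquad m(x)\ge q^{-O(N)}\quad(x\in\Omega).
\]

\begin{lemma}\label{lem:complete}
If the CSP is satisfiable, then $\cG(P')\le-\Gamma$ for some $P'$ supported on $\Omega$.
\end{lemma}

\begin{proof}
Let $(a_i)$ be a satisfying labelling and $P=\bigotimes_ip_{a_i}$. By (c), $J_N(P)-NJ_0\le Ne^{-M^2}=o(\Gamma)$, and $\E_PV_e\le3\eta$ for each $e$. Hence $\cG(P)\le-(\frac54-o(1))\Gamma$.

Under $P$, each coordinate is a leaf with probability at most $2^{1-q/2}$. So
\[
\varepsilon:=P(\Omega^c)\le(2eq\,2^{-q/2})^{N/q}\le2^{-N/3}.
\]
Let $P'=P(\cdot\mid\Omega)$ and $f=\sqrt{P/m}$. By (c), the values of $f^2$ at adjacent states differ by a factor at most $4$. Summing over the edges leaving $\Omega$ gives $\cE(f1_\Omega)\le\cE(f)+4NM^9\varepsilon$. Also $\cE(f)=O(NM^9)$, and both $\log(P/m)$ and $Q$ are $O(N)$. Therefore $\cG(P')\le\cG(P)+O(NM^9\varepsilon)$. The error is $o(\Gamma)$ because $v\ge M^4$.
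\end{proof}

\subsection{The Markov chain}

We turn the potential $Q$ into jump rates to one extra state $o$. Let $\varpi=|\Omega|^{-C_2}$, for a large constant integer $C_2$, and let $L=\log(1/\varpi)$. On $\Omega\cup\{o\}$ set $\pi(x)=\varpi m(x)$ for $x\in\Omega$, and $\pi(o)=1-\pi(\Omega)$. Keep the rates between states of $\Omega$. Let $x$ jump to $o$ at rate
\[
\omega(x)=(\text{rate from $x$ to }X^N\setminus\Omega)+Q(x)+L/2 ,
\]
and define the rates out of $o$ by reversibility. For large enough $C_2$,
\begin{equation}\label{eq:bounds}
m(x)\ge\varpi^{0.01},\qquad m(\Omega)\le\varpi^{-0.01},\qquad L/4\le\omega(x)\le\varpi^{-0.01},\qquad\Gamma\ge\varpi^{0.01}.
\end{equation}
From now on $\cE$ is the Dirichlet form of this chain. If $f\ge0$, $f(o)=0$ and $s=\E_\pi[f^2]>0$, the definitions give
\begin{equation}\label{eq:identity}
\cE(f)-\tfrac12\Ent_\pi[f^2]=s\,\cG(\pi f^2/s).
\end{equation}

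\begin{lemma}\label{lem:chain}
This chain has spectral gap at least $L/4$. If the CSP is satisfiable, then $\alpha\le\frac12(1-\Gamma/L)$. If every assignment violates at least $k$ constraints, then $\alpha\ge\frac12$.
\end{lemma}

\begin{proof}
The first claim follows from
\begin{equation}\label{eq:star}
\cE(f)\ge\frac L4\,\E_\pi[(f-f(o))^2].
\end{equation}
The second follows from Lemma \ref{lem:complete} and \eqref{eq:identity}, since $\Ent_\pi[f^2]\le\log\pi_*^{-1}\le2L$ when $\E_\pi[f^2]=1$.

For the third, we may assume $f\ge0$, and by homogeneity and continuity $f(o)=1$. Suppose first that $\max f\le\varpi^{-1/8}$. Taylor's formula gives $t^2\log t^2-t^2+1\le(t-1)^2(2+2\log_+t)$. By \eqref{eq:var} and \eqref{eq:star},
\[
\tfrac12\Ent_\pi[f^2]\le(1+L/8)\,\E_\pi[(f-1)^2]\le\cE(f).
\]
Otherwise, put $f_0=f1_\Omega$ and $s=\E_\pi[f_0^2]$. By \eqref{eq:bounds}, $s\ge\varpi^{0.76}$ and $\pi(\Omega)\le\varpi^{0.23}s$. Cauchy--Schwarz gives
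\[
\cE(f)\ge\cE(f_0)-2\sum_{x\in\Omega}\pi(x)\omega(x)f(x)\ge\cE(f_0)-2\varpi^{0.1}s .
\]
Since $t\log t$ is superadditive,
\[
\Ent_\pi[f^2]\le\Ent_\pi[f_0^2]-\pi(o)\log\pi(o)\le\Ent_\pi[f_0^2]+\pi(\Omega).
\]
Lemma \ref{lem:sound} and \eqref{eq:identity} now yield $\cE(f)-\frac12\Ent_\pi[f^2]\ge s(\Gamma-3\varpi^{0.1})\ge0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:reduction}]
Let $\epsilon=\Gamma/L$. This number and all nonzero masses and conductances are at least $|\Omega|^{-O(1)}$. Round the masses and conductances, with relative error at most $\epsilon/100$, to rationals with a common denominator $|\Omega|^{O(1)}$. This changes $\alpha$ and $\lambda$ by factors within $1\pm\epsilon/10$.

Take the product with a symmetric two-point chain whose spectral gap is a rational $\lambda_0\in[1-\epsilon/2,1-\epsilon/4]$ with $O(\log|\Omega|)$ bits. By Lemma \ref{lem:chain}, the product has $\lambda=\lambda_0$. If every assignment violates at least $k$ constraints, it has $\alpha=\lambda_0/2$. If the CSP is satisfiable, it has
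\[
\alpha\le\tfrac12(1-0.9\epsilon)\le(1-\epsilon/3)\lambda_0/2 .
\]
Since $L=O(v)$, we have $\epsilon/3\ge\Theta^{-7}k/v$.

Finally, divide all rates by an integer $|\Omega|^{O(1)}$ that exceeds every total rate, and add holding probabilities. This gives a kernel and preserves $\alpha/\lambda$. It has $n=2(|\Omega|+1)$ states, so $\log n\asymp N\log q\asymp v\log\log M/\log M$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

For (i) and (ii), let $M$ be the largest power of $8$ not exceeding $v^\beta$, where $\beta>0$ is a small constant depending on $\gamma$. Then $\eta v\to0$, so we may take $k=1$ in Proposition \ref{prop:reduction}. We get
\[
\log n\asymp v\log\log v/\log v,\qquad\varrho(n)\asymp\log v/\log\log v .
\]
For small enough $\beta$, the reduction takes time $2^{o(v)}$, and $\Theta^{-7}/v\ge\epsilon_n$. An algorithm for $\LS_{\epsilon_n}$ with running time $O(n^{c\varrho(n)})$ would thus decide the CSP in time $2^{O(cv)}$. For small $c$ this contradicts ETH. The unsatisfiable instances are exactly those mapped to chains with $\alpha=\lambda/2$, so the same argument proves (ii).

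For (iii), fix a small $\epsilon$ and let $M$ be the largest power of $8$ with $\gamma_0\Theta^{-7}\ge\epsilon$. Then $\log M\asymp\log\log(1/\epsilon)$ and $16\eta d_0\le\gamma_0$. Apply Proposition \ref{prop:reduction} with $k=\lceil\gamma_0v\rceil$. Now $\varrho(1/\epsilon)\log n\asymp v$, with constants independent of $\epsilon$. The reduction takes time $n^{O(1)}$, with an exponent independent of $\epsilon$. An algorithm with running time $O(n^{c\varrho(1/\epsilon)})$ therefore contradicts Gap-ETH, if $c$ is a small enough constant and $\epsilon$ is small enough. \qed

\section{Discussion}

Under the stated hypotheses, the accuracy that \cite{FF} observed at a fixed level cannot be guaranteed on all chains by any polynomial-time method, and short certificates of $\alpha=\lambda/2$ cannot always exist. Our reductions are deterministic, so randomized versions of ETH and Gap-ETH give the same bounds for randomized algorithms.

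\paragraph{Further work}
\begin{itemize}
\item The factor $\log\log\log n$ in the exponent comes from the growth of the core with $M$. Leaves on several mass scales might allow a core of bounded size and remove it. We do not know whether a bound such as $n^{\Omega(\log n)}$ holds.
\item Our chains have nonuniform stationary distributions and carefully tuned rates. It would be interesting to prove the same results for simple random walks on regular graphs.
\end{itemize}

\appendix
\section{Proofs of Lemmas \ref{lem:tail} and \ref{lem:rigid}}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:tail}]
We solve from the end of the tail towards the cycle. Put $a_j=e^{\xi_j}$ and $\psi_j=40j(1-e^{\xi_{j-1}-\xi_j})$, with $\psi_{j_1+1}=0$. For $j_0<j\le j_1$, the equation at $(x,j)$ is satisfied if
\[
\psi_j=\xi_j+\frac{\psi_{j+1}/4}{1-\psi_{j+1}/(40(j+1))},\qquad
\xi_{j-1}=\xi_j+\log\Bigl(1-\frac{\psi_j}{40j}\Bigr).
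\]
Start from $\xi_{j_1}=z$ with $|z|\le g$, and let $m_j^*=\max_{i\ge j}|\xi_i|$. For large $j_0$, downward induction gives
\[
|\psi_j|\le2m_j^*,\qquad m_{j-1}^*\le\Bigl(1+\frac1{10j}\Bigr)m_j^*,\qquad m_j^*\le g(j_1/j)^{1/10}\le g^4 .
\]
Thus each $\xi_j$ is a holomorphic function of $z$, and $\xi_j-\xi_{j-1}=O(1/j_0)$.

The errors $e_j=\psi_j-\frac43\xi_j$ satisfy $e_{j_1}=O(1)$ and $e_j=e_{j+1}/4+O(1/j_0)$. So $e_j=O(4^{j-j_1}+1/j_0)$, and
\[
\xi_{j-1}=\Bigl(1-\frac1{30j}\Bigr)\xi_j+O\bigl(4^{j-j_1}/j_0+1/j_0^2\bigr).
\]
There are $O(j_0)$ steps, and $(j_1/j_0)^{1/30}=g$. Hence $\xi_{j_0}=z/g+O(1/j_0)$, uniformly for $|z|\le g$.

If $|u-1|<1/3$ then $|\log u|<1/2$. By Rouch\'e's theorem, $\xi_{j_0}(z)=\log u$ has exactly one solution in $|z|<g$, and it is simple. This solution is holomorphic in $u$, real for real $u$, zero at $u=1$, and equal to $g\log u+o(1)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rigid}]
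Let $f$ be a solution that is not identically zero. The quantity $f'^2+G(f)$ is constant. If $f$ vanishes somewhere, then so does $f'$, and the constant is zero. In that case $\sqrt{1/2-\log f}$ has derivative of modulus $1/2$ wherever $0<f<\sqrt e$. It cannot then tend to infinity at a finite point, which is a contradiction. So $f>0$.

The function $\xi=(\log f)'$ has mean zero and satisfies $\xi''+2\xi\xi'+\xi=0$. Multiplying by $\xi$ and integrating over a period gives $\int\xi'^2=\int\xi^2$. By the equality case of Wirtinger's inequality, $\xi''+\xi=0$. Hence $\xi\xi'=0$, so $\xi=0$. Thus $f$ is constant, and $f=1$.
\end{proof}

\end{document}
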